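# Deciding Restricted Chase Termination for Horn-SRI Ontologies without Generating Equivalence Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination of the restricted chase on all databases is undecidable for existential rules, and for ontologies it has been studied through sufficient conditions. We give an exact test for Horn-SRI rule sets in normal form. These have inverse roles, transitivity and regular role chains, but no nominals or number restrictions. Provided that no existential rule uses a role that is both symmetric and transitive, we prove that termination is equivalent to a computable bound on the depth of nulls, and that one critical database suffices to check this bound. Termination is therefore decidable and does not depend on fairness. Without the proviso, the same test decides whether the depth of nulls is bounded, but termination no longer implies boundedness and its decidability remains open. Our main tool adapts the bivalence argument of Fischer, Lynch and Paterson. The bound we obtain is not elementary.

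**Keywords:** Existential Rules, Description Logics, Restricted Chase, Termination Analysis, Decidability

## 1 Introduction

The chase extends a database by applying existential rules until all of them are satisfied. Its *restricted* variant applies a rule only when the head is not yet satisfied. It stops more often than the skolem chase, but its behaviour depends on the order of rule applications. A rule set belongs to $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ if every fair order is finite on every database.

**Example 1.** Consider the following variant of the bicycle ontology of Carral et al. (2025).

$$\begin{array}{l}
\mathrm{Organ}(x)\to\exists y\ \mathrm{HasPart}(x,y),\mathrm{Tissue}(y)\\
\mathrm{Tissue}(x)\to\exists y\ \mathrm{HasPart}(y,x),\mathrm{Organ}(y)\\
\mathrm{HasPart}(x,y),\mathrm{HasPart}(y,z)\to\mathrm{HasPart}(x,z)
\end{array}$$

The skolem chase of $\{\mathrm{Organ}(a)\}$ is infinite. The restricted chase always terminates, because the parent of a null already satisfies its existential rule. Now write $\mathrm{PartOf}(x,y)$ for $\mathrm{HasPart}(y,x)$ in the second rule, and add two rules making these predicates inverse to each other. Delaying each inversion until the next null has been created gives an infinite fair sequence.

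Karimi, Zhang and You (2020) approach such questions through two hierarchies of sufficient conditions, the $k$-safe and the $\delta$-bounded rule sets. They tested 700 ontologies without nominals or number restrictions. Raising $k$ certified further ontologies up to $k=6$, and 19 ontologies remained unclassified. They also observe that the restricted chase has no critical database in general.

This raises two questions about ontologies. Is there a computable level at which a hierarchy captures all terminating rule sets? Can that level be tested on one database? We study both for Horn-SRI rule sets in the normal form of Definition 1.

The main contributions of this paper are as follows:

1. We construct one database on which the depth of nulls in every restricted chase sequence can be reproduced, up to one level (Theorem 4).
2. For rule sets in which no existential rule uses a symmetric and transitive role, we prove that termination is equivalent to a computable depth bound, and hence decidable (Theorem 16). This covers all of Horn-ALCHI. For these rule sets, one level of the $\delta$-bounded hierarchy is complete (Corollary 17).
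3. For all Horn-SRI rule sets, we prove that it is decidable whether the depth of nulls is bounded. This holds exactly when all sequences, fair or not, are finite (Theorem 16). Example 2 shows that this can be stronger than termination.

Section 2 gives the preliminaries and Section 3 reviews earlier work. Section 4 constructs the critical database. Section 5 shows how to move a derivation from one null to another, and Section 6 contains the bivalence argument. Section 7 derives the bound, Section 8 discusses its scope, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Horn-SRI Rule Sets

A *role* is a binary predicate $p$ or its inverse $p^-$, where $p^-(x,y)$ denotes the atom $p(y,x)$. A *concept* is a unary predicate or $\top$. The atom $\top(x)$ counts as present in every instance in which $x$ occurs. We consider rules of four forms, where $A,A_i,C$ are concepts, $B$ is a unary predicate, and $m\ge1$:

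1. $A_1(x),\dots,A_m(x)\to B(x)$
2. $P(x,y),C(y)\to B(x)$
3. $A(x)\to\exists y\ P(x,y),C(y)$
4. $P_1(x_0,x_1),\dots,P_m(x_{m-1},x_m)\to Q(x_0,x_m)$

Rules of forms 1, 2 and 4 are *Datalog* rules. In form 3, we call $\alpha=(P,C)$ the *head* and $P$ a *generating* role. A rule of form 4 is a *role rule*, written $P_1\cdots P_m\sqsubseteq Q$. It can also be read as $P_m^-\cdots P_1^-\sqsubseteq Q^-$, and both readings count as rules.

Write $P\equiv Q$ if each role follows from the other by role rules with $m=1$. Call $Q$ *transitive* if $Q'Q'\sqsubseteq Q'$ is a rule for some $Q'\equiv Q$. An *equivalence role* is a transitive role with $Q\equiv Q^-$. Let $\preceq$ be the least preorder with $P\preceq P^-$ for all $P$, and $P_i\preceq Q$ for each role rule. Its equivalence classes are called *levels*.

**Definition 1.** A finite set $R$ of such rules is a *Horn-SRI rule set* if:

- each role rule with $m\ge2$ has the form $QQ\sqsubseteq Q$, $s\sqsubseteq Q$, $Qs\sqsubseteq Q$ or $sQ\sqsubseteq Q$, where all letters of $s$ have a strictly lower level than $Q$; and
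- $QQ\sqsubseteq Q$ is a rule for each generating equivalence role $Q$.

Both conditions follow from the regularity condition of Horrocks et al. (2006). Unlike theirs, ours allow distinct predicates to be equivalent, as in Example 1. We fix such a set $R$ throughout.

Within a level, $\preceq$ is generated by inversion and rules with $m=1$. Moreover, if $P$ implies $P^-$ through such rules, then $P^-$ implies $P$. So roles of the same level satisfy $P\equiv Q$ or $P\equiv Q^-$, and a rule $P\sqsubseteq Q$ within a level gives $P\equiv Q$.

Let $\mathcal L(Q)$ be the least languages such that $Q\in\mathcal L(Q)$ and $\mathcal L(P_1)\cdots\mathcal L(P_m)\subseteq\mathcal L(Q)$ for each role rule.

**Lemma 1.** Each $\mathcal L(Q)$ is effectively regular, and every letter of a word $s\in\mathcal L(Q)$ is $\preceq Q$. If a letter of $s$ has the level of $Q$, then it is $\equiv Q$, and the prefix ending with it is in $\mathcal L(Q)$. If $s$ has two such letters, then $Q$ is transitive.

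*Proof.* Let $Q'$ range over the roles $\equiv Q$, and $s$ over words of lower-level letters. Let $\Lambda$, $\Theta$ and $\Pi$ be the unions of the languages $\mathcal L(s)$ over the rules $sQ'\sqsubseteq Q'$, $s\sqsubseteq Q'$ and $Q's\sqsubseteq Q'$, respectively. Add the letters $Q'$ to $\Theta$. Then $\mathcal L(Q)$ is $(\Lambda^*\Theta\Pi^*)^+$ if $Q$ is transitive, and $\Lambda^*\Theta\Pi^*$ otherwise. All claims follow by induction on the level. ∎

### 2.2 Skolem and Restricted Chase Variants

A *demand* is a pair $(x,\alpha)$ of a term and a head $\alpha=(P,C)$. It is *satisfied* in an instance if the instance contains $P(x,y)$ and $C(y)$ for some *witness* $y$. A *trigger* is a rule together with a match of its body. It is *active* if its conclusion is absent (Datalog rules) or its demand is unsatisfied (form 3).

A *derivation* $I_0,I_1,\dots$ is a finite or infinite sequence in which step $t$ applies an active trigger to $I_{t-1}$. It is *fair* if every trigger eventually becomes inactive. Every finite derivation extends to a fair one. Thus, if $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$, then some derivation leads from any finite instance to a finite model of $R$.

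A demand $(x,\alpha)$ creates at most one null, which we name $x\alpha$. Its *parent* is $x$, and its *birth atoms* are $P(x,x\alpha)$ and $C(x\alpha)$. Every term is thus a constant followed by a word of heads, whose length is the *depth* of the term. A null is *fresh* in an instance if it occurs there only in its birth atoms.

The terms $v\sigma$, for $\sigma$ a possibly empty word of heads, are *inside* $v$. All other terms are *outside* $v$. An atom is inside or outside $v$ if all its terms are, and is *crossing* otherwise. Given $v$ and $v'$, the *shift* is the map $v\sigma\mapsto v'\sigma$. We mark shifted objects with a prime.

For a database $I$, let $U=U(I)$ be its skolem chase under this naming of nulls. A *state* is an instance $J$ with $I\subseteq J\subseteq U$ that contains the birth atoms of its nulls. Derivations lead from states to states. We write $J+v$ for $J$ extended by the birth atoms of $v$. A finite state can be used as a database by regarding its nulls as constants.

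A *walk* is a sequence of atoms $P_1(x_0,x_1),\dots,P_m(x_{m-1},x_m)$, with *label* $P_1\cdots P_m$. A *base walk* uses only atoms of $I$ and birth atoms. We have $Q(x,y)\in U$ if and only if some base walk from $x$ to $y$ has its label in $\mathcal L(Q)$.

**Lemma 2.** Let the state $M$ be a model of $R$. Some homomorphism from $U$ to $M$ fixes the terms of $M$. Hence $M$ contains every atom of $U$ over its terms. In a state containing $M$, no active trigger has its frontier in $M$.

*Proof.* Follow the construction of $U$. Map a null $x\alpha$ to itself if it occurs in $M$. Otherwise map it to a witness for $\alpha$ at the image of $x$. ∎

### 2.3 A Concrete Example

Call $R$ *bounded* if one number bounds the depth of all nulls in all derivations from all databases. This means that $R$ is $\delta$-bounded under the restricted chase for some $\delta$, in the sense of Karimi et al. (2020).

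**Example 2.** Take the role rules $E^-\sqsubseteq E$ and $EE\sqsubseteq E$, together with

$$\begin{array}{ll}
A(x)\to\exists y\ E(x,y),B(y)\qquad & E(x,y),K(y)\to D(x)\\
B(x),D(x)\to A(x) & K(x)\to B(x).
\end{array}$$

A null $x$ obtains $A$ only after $E(x,c)$ has been derived for a constant $c$ with $K(c)$. In a fair derivation all such constants eventually obtain $B$, and from then on no null creates a child. So this set is in $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.

It is not bounded. Start from $\{K(a),E(a,b),A(b)\}$. For each new null $x$, derive $E(a,x)$, $E(x,a)$, $D(x)$ and $A(x)$, and then create its child. This can continue for as long as $B(a)$ is postponed.

The example is an *emergency brake* in the sense of Krötzsch et al. (2019). We will show that a terminating but unbounded Horn-SRI rule set always has a generating equivalence role.

## 3 Previous Development and Related Work

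All-instance termination of the restricted chase is undecidable (Gogacz and Marcinkowski 2014), and in fact $\Pi^1_1$-complete (Carral et al. 2025). It can remain undecidable for classes with decidable query answering (Larroque and Manière 2026).

It is decidable for single-head linear rules (Leclère et al. 2019), and for single-head guarded or sticky rules (Gogacz et al. 2020). For single-head rules, fairness can be ignored. The closest earlier result is decidability for multi-head linear rules (Gerlach et al. 2025). Larroque and Manière (2026) list the multi-head guarded case as open. Our rule sets have two-atom heads, and their role rules are not guarded, so none of these results covers them.

For ontologies, Cuenca Grau et al. (2013) study acyclicity for the skolem chase. Carral et al. (2016) give a sufficient condition for restricted chase termination on Horn-SRIQ, and Carral et al. (2017) give sufficient conditions for termination and for non-termination. The $\delta$-bounded classes go back to Zhang et al. (2015) for the skolem chase. Karimi et al. (2020) extend them to the restricted chase, and use databases that depend on the tested path in place of the single critical database of Marnette (2009).

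We borrow three ideas. Describing role chains by finite automata is standard (Horrocks et al. 2006). Mapping the descendants of a redundant null to those of an existing witness is also used by Gerlach et al. (2025). The proof of Lemma 11 follows the proof that asynchronous consensus is impossible (Fischer et al. 1985).

## 4 A Critical Database

The usual critical database satisfies every demand at once. We use instead one constant for each set of concepts that a term may have at some moment.

**Definition 2.** For each set $S$ of unary predicates of $R$, the database $I^*$ has two constants $a_S$ and $c_S$, which satisfy exactly the predicates in $S$. It contains all binary atoms over all these constants. For each $S$ and each head $\alpha=(P,C)$, it also contains $P(a_S,e_{S,\alpha})$ and $C(e_{S,\alpha})$ for a further constant $e_{S,\alpha}$.

**Lemma 3.** Let a derivation $I_0,I_1,\dots$ from a database create $v=u\alpha$ at step $t_0$, where $\alpha=(P,C)$. Let $S$ be the set of unary predicates of $u$ in $I_{t_0}$. Let $J$ be a finite instance that contains all binary atoms over the constants $c_T$, and in which each $c_T$ satisfies exactly the predicates in $T$. Suppose that a term $v'$ occurs in $J$ only in $P(u',v')$ and $C(v')$, where $u'$ satisfies exactly the predicates in $S$. Assume one of the following:

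- (i) $u'$ is none of the $c_T$, and $J$ contains all binary atoms over $u'$ and the $c_T$;
- (ii) $PP\sqsubseteq P$ is a rule, and $P(c_T,u')\in J$ for every $T$.

Then, for each $t\ge t_0$, some derivation leads from $J$ to an instance whose atoms inside $v'$ are exactly the shifts of the atoms of $I_t$ inside $v$. In case (ii) it adds no unary atom outside $v'$.

*Proof.* Let $h_t$ be the shift on terms inside $v$. Let it map an outside term $z$ to $c_T$, where $T$ is the set of unary predicates of $z$ in $I_t$. As an exception, put $h_t(u)=u'$ in case (i). We show by induction that we can derive
$$J_t=J\cup\bigcup_{t_0\le r\le t}h_r(I_r).$$
The image of the birth atom $P(u,v)$ is present in case (i), and follows by $PP\sqsubseteq P$ in case (ii). This settles $t=t_0$.

If step $t+1$ adds a Datalog conclusion inside $v$, or a unary atom on $u$ in case (i), apply its image under $h_t$.

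Suppose it creates a null inside $v$. The shifted demand is unsatisfied in $J_t$. Indeed, a witness inside $v'$ is the shift of a witness in $I_t$. A witness outside $v'$ comes from a crossing atom of $I_t$ whose outside term has at least the same concepts. So the step can be imitated.

The images of all other outside atoms are already in $J$. It remains to add the $h_{t+1}$-images of crossing atoms, which we do in their original order. The birth atom is treated as above. Every other crossing atom comes from a role rule whose premises are inside, outside, or earlier crossing atoms, and the images of all these are present. ∎

**Theorem 4.** If a derivation from some database creates a null of depth $\ell+1\ge2$, then a derivation from $I^*$ creates a null of depth $\ell$.

*Proof.* Apply Lemma 3(i) to the ancestor $v$ of depth 1, with $u'=a_S$ and $v'=e_{S,\alpha}$. ∎

## 5 Replaying Derivations

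We next move a derivation from one null to another inside the chase. This must not create additional atoms between the shifted nulls, since such atoms could make later triggers inactive.

### 5.1 Types

Let $\lambda$ be the number of levels. Let $n\ge1$ bound the body length of role rules. Put
$$\mathrm{Tail}(Q)=\{s : Q's\sqsubseteq Q'\text{ is a rule for some }Q'\equiv Q\}.$$

A *factor* is a single role, a language $\mathrm{Tail}(Q)^*$, or the inverse of such a language. A *pattern* is a product of at most $(2\lambda+1)n$ factors. A pattern $W$ *leads* from $x$ to $y$ in an instance if some walk from $x$ to $y$ has its label in $W$. In $U$, this means that some base walk has its label in the regular language $\mathcal L(W)$, obtained by substituting $\mathcal L(P)$ for each letter $P$.

Fix a morphism $\varphi$ from role words to a finite monoid that recognizes all the languages $\mathcal L(W)$.

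**Definition 3.** The *type* $\mathrm{tp}(x)$ of a term of $U$ consists of:

- the values $\varphi(s)$, where $s$ labels a base walk from $x$ to $x$;
- the pairs $(\varphi(s),C)$, where $s$ labels a base walk from $x$ to a term satisfying $C$.

The *kind* of a null $v=u\alpha$ is $\kappa(v)=(\mathrm{tp}(u),\alpha)$.

The number of kinds has a computable bound $N$. Since the empty product is a pattern, the type of $x$ determines its concepts.

**Lemma 5.** Let $x$ in $U(I)$ and $x'$ in $U(I')$ have the same type. Then the shift is a type-preserving isomorphism between the atoms inside $x$ and the atoms inside $x'$.

*Proof.* Split a base walk starting inside $x$ into birth atoms of proper descendants of $x$, and maximal pieces made of other atoms. Each such piece starts at $x$. It also ends at $x$, unless it finishes the walk. By equality of types, it can be replaced by a piece at $x'$ with the same $\varphi$-value. The replacement is closed, or ends in a prescribed concept, as required.

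Induction along the construction of $U(I)$ now shows that every null and unary atom inside $x$ has its counterpart inside $x'$. The converse is symmetric. The same replacement of walks then transfers binary atoms and types. ∎

### 5.2 Redundant Nulls

A *background* for a null $v=u\alpha$ of $U$ is a state that is a model of $R$ and contains $u$ but not $v$. Call $v$ *redundant* if it has a background. In that case $(u,\alpha)$ has a witness outside $v$, so the set $O_v$ of atoms of $U$ outside $v$ is also a background.

Let $M$ be a background and $L$ a set of atoms of $U$ inside $v$. Let $\mathrm{cl}(M,L)$ be the closure of $(M+v)\cup L$ under those applications of role rules whose conclusion is crossing.

A demand at a term inside $v$ is *covered* if it has a witness outside $v$ in $\mathrm{cl}(M,L)$. An atom inside $v$ is *supported* if it follows by one Datalog rule from premises in $\mathrm{cl}(M,L)$.

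**Lemma 6.** Let $v=u\alpha$ and $v'=u'\alpha$ be of the same kind, with backgrounds $M$ and $M'$. Under the shift, $(M,L)$ and $(M',L')$ have the same covered demands and the same supported atoms.

*Proof.* By Lemma 2, the type of $u$ determines which patterns lead in $M$ from $u$ to $u$, and which lead from $u$ to a term satisfying a given concept. These are therefore the same for $(M,u)$ and $(M',u')$.

Let $|Q|$ be the number of levels $\preceq Q$. We prove the following claim by induction on the construction of $\mathrm{cl}(M,L)$.

*Claim.* For each crossing atom $Q(x,z)$ with $x$ inside $v$, there is a pattern $W$ with at most $n|Q|$ factors, ending in $\mathrm{Tail}(Q)^*$, such that:

- $W$ leads from $u$ to $z$ in $M$;
- $Q(x',y)\in\mathrm{cl}(M',L')$ whenever $W$ leads from $u'$ to $y$ in $M'$.

Observe first that a crossing atom $Q(x',y)$ can be extended along any walk in $M'$ with label in $\mathrm{Tail}(Q)^*$, and that all intermediate conclusions are crossing. So $W=\mathrm{Tail}(Q)^*$ serves for the birth atom.

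Observe next that *excursions* can be reproduced. An excursion is a part of a rule body that leaves the inside of $v$ by a crossing atom, follows a word $s$ in $M$, and returns by a crossing atom. Suppose the two crossing atoms, read outwards, have patterns $W_1$ and $W_2$ as in the claim. Then $W_1sW_2^-$ is a pattern leading from $u$ to $u$, so it also leads from $u'$ to $u'$. This gives an excursion in $\mathrm{cl}(M',L')$ with the same label between the shifted end points.

Now let $Q(x_0,x_m)$ be derived by $P_1\cdots P_m\sqsubseteq Q$, with $x_0$ inside and $x_m$ outside $v$. Let $P_i(x_{i-1},x_i)$ be the last premise that starts inside, and let $W_i$ be its pattern. The premises before it are inside atoms and excursions, so they can be reproduced.

- If $P_i$ has a lower level than $Q$, take $W=W_iP_{i+1}\cdots P_m\mathrm{Tail}(Q)^*$. This adds at most $n$ factors.
- Otherwise $P_i\equiv Q$. Either $i=m$, or $i=1$, $P_1=Q$ and $P_2\cdots P_m\in\mathrm{Tail}(Q)$. In both cases $W=W_i$ works.

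This proves the claim. A covered demand, or a rule of form 2 with a crossing premise, needs a pattern leading from $u$ to a certain concept. Such a pattern transfers to $M'$. A role rule with an inside conclusion needs only inside atoms and excursions. All remaining cases use inside atoms only. The converse direction is symmetric. ∎

We may therefore say that a demand is covered, or an atom supported, *by $L$*, without naming a background.

### 5.3 Exposed Nulls and Cells

Fix a derivation $\mathcal D:I_0,I_1,\dots$ from a finite state, and a redundant null $v$ that is fresh in $I_{t_0}$. Below, $t\ge t_0$.

**Definition 4.** A proper descendant $x\beta$ of $v$, created at step $t+1$, is *exposed to $v$* if $(x,\beta)$ is covered by the atoms of $I_t$ inside $v$. The *cell* of $v$ consists of the nulls of $\mathcal D$ inside $v$ whose path from $v$ contains no null exposed to $v$.

Call a set $X$ of nulls of $\mathcal D$ inside $v$ *admissible* if it contains $v$, contains the parent of each of its other members, and contains every child of a member that is created in $\mathcal D$ and is not exposed to $v$. The cell is admissible.

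**Lemma 7.** Let $X$ be admissible, and let $L_t$ be the set of atoms of $I_t$ over $X$.

- (a) A Datalog conclusion over $X$ added at step $t+1$ is supported by $L_t$.
- (b) A demand at a member of $X$ that is satisfied in $I_t$ is satisfied in $L_t$ or covered by $L_t$.
- (c) A child of a member of $X$, created at step $t+1$, is exposed to $v$ if and only if its demand is covered by $L_t$.
- (d) A null $w$ exposed to $v$ is exposed to every redundant null strictly between $v$ and $w$.

*Proof.* Put $K_t=\mathrm{cl}(O_v,L_t)$. Let $H_t$ be the corresponding closure of all atoms of $I_t$ inside $v$. We construct a map $h$ with $h(I_t)\subseteq K_t$. It fixes $X$ and all outside terms, and sends all other terms outside $v$.

The set $K_t$ contains every Datalog consequence of its atoms that has an outside term. Such a consequence is either crossing or an atom of $O_v$. Therefore $h(I_t)\subseteq K_t$ implies $h(H_t)\subseteq K_t$.

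The inclusion holds at $t_0$. A Datalog step preserves it, because its conclusion is over $X$ or has an image with an outside term. Suppose step $t+1$ creates $x\beta$.

- If $x\beta$ is in $X$ or outside $v$, its birth atoms are in $K_{t+1}$.
- If $x$ is inside $v$ but not in $X$, map $x\beta$ to a witness for $(h(x),\beta)$ in the model $O_v$.
- If $x\in X$ and $x\beta\notin X$, then $x\beta$ is exposed. Its outside witness in $H_t$ is also a witness in $K_t$. Map $x\beta$ to it.

Parts (a), (b) and (c) follow by applying $h$, together with $K_t\subseteq H_t$.

For (d), let $y$ be the intermediate null, let $w$ be created at step $t+1$, and let $H_t^y$ be the analogue of $H_t$ for $y$. The construction above, for $y$ and the set of all nulls inside $y$, gives $I_t\subseteq H_t^y$. Also $O_v\subseteq O_y$, and every atom crossing for $v$ has a term outside $y$. Hence $H_t\subseteq H_t^y$. ∎

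**Definition 5.** Let $v'$ have the kind of $v$. A finite state $J$ *carries $L$ at $v'$* if:

- its atoms outside $v'$ form a background $M'$ for $v'$;
- its atoms over the terms of $L'$ are exactly $L'$;
- every demand at a term of $L'$ that is satisfied in $J$ is satisfied in $L'$ or covered by $L'$.

**Lemma 8.** Let $X$ be admissible and let $J$ carry $L_t$ at $v'$. Some derivation leads from $J$ to $J\cup\mathrm{cl}(M',L_t')$, which also carries $L_t$. Suppose step $t+1$ does not create a member of $X$ exposed to $v$. Then at most one further step adds $L_{t+1}'\setminus L_t'$, and the result carries $L_{t+1}$.

*Proof.* The closure is finite, consists of Datalog consequences, and newly satisfies only covered demands at terms of $L_t'$. A Datalog step over $X$ can then be imitated by Lemmas 7(a) and 6.

If step $t+1$ creates a member of $X$, its demand is not satisfied in $L_t$. By Lemma 7(c), it is not covered by $L_t$ either. The shifted trigger is therefore active.

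In both cases, any newly satisfied demand at a term of $L_{t+1}'$ is satisfied within $L_{t+1}'$. ∎

We call repeated use of Lemma 8 *replaying* $\mathcal D$. A *restart at $v$* is a state $M+v$, where $M$ is a finite background for $v$. A null $w$ is *creatable* from $J$ if some derivation from $J$ contains $w$. It is *avoidable* from $J$ if some derivation leads from $J$ to a finite model without $w$.

**Corollary 9.**

- (a) From a restart at any null of kind $\kappa(v)$, the shift of each member of the cell of $v$ is creatable.
- (b) If $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$, every null exposed to $v$ is avoidable from every restart at $v$.

*Proof.* Let $X$ be the cell. The restart carries $L_{t_0}$, so replaying proves (a).

For (b), let $y$ be the first exposed null on the path from $v$ to the given null. Replay up to just before the creation of $y$, and add the closure. By Lemma 7(c), the demand for $y$ is now satisfied. Continue to a model. ∎

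## 6 Restarts of Terminating Rule Sets

In this section we assume $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. We first show that deep nulls are avoidable.

**Lemma 10.** There is a number $d_0$, computable from $R$, such that from every database some derivation leads to a finite model whose nulls have depth at most $d_0$.

*Proof.* Call a derivation *eager* if it applies role rules exhaustively before each other step. Call the other steps *moves*. A fair eager derivation exists and is finite. Choose one with the fewest nulls. Before each move, the binary atoms are exactly those given by base walks in the current instance.

Let $v=u\alpha$ be a null of this derivation. At each moment after its creation, its *profile* is a pair of types. The first is the type of $u$, computed from the current base and unary atoms outside $v$. The second is the type of $v$, computed from those inside $v$. Both components only grow, and a move changes at most the component of its own side.

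Split base walks at the birth atom of $v$. This shows that the moves possible on either side depend only on the base and unary atoms of that side, on $\alpha$, and on the component of the other side.

The *history* of $v$ consists of $\alpha$ and the sequence of distinct profiles. Let $d_0$ be a computable bound on the number of histories. Suppose $v$ and a proper descendant $y$ have the same history. We build a new eager derivation, starting with the moves up to the creation of $v$. For each profile in turn, we perform:

1. the moves outside $v$ that were made under this profile of $v$ without changing it;
2. the moves inside $y$, shifted to $v$, that were made under this profile of $y$ without changing it;
3. the move that changes the profile, if there is one, taken from outside $v$ or from inside $y$ according to the component that changes.

Each side sees the same component of the other side as before. So all these moves are possible, and none is possible at the end. The new derivation has fewer nulls, a contradiction. ∎

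A database *offers* the restart $M+v$ if derivations lead from it both to $M$ and to $M+v$. The next lemma shows that a null that can be either created or avoided always gives rise to a restart.

**Lemma 11.** Let $w$ be creatable and avoidable from a database $I$. Then $I$ offers a restart, at $w$ or at an ancestor of $w$, from which $w$ is not avoidable.

*Proof.* Suppose not. All states below are reachable from $I$. We begin with an observation.

(†) *Let $K$ and $K+y$ be reachable, where $y$ does not occur in $K$ and its demand is satisfied in $K$. If $w$ is creatable from $K$, it is creatable from $K+y$. The same holds for avoidability.*

Every derivation from $K$ is also a derivation from $K+y$. Indeed, it never creates $y$, and any demand for which $y$ is a witness is already satisfied in $K$. This settles creatability.

Now let such a derivation end in a model $M$ without $w$. Then $I$ offers $M+y$. If $y$ is $w$ or an ancestor of $w$, then $w$ is avoidable from $M+y$ by our supposition. Otherwise, continue from $M+y$ to a model. By Lemma 2 all new nulls are inside $y$, so $w$ is not among them. This proves (†).

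From each state, $w$ is creatable or avoidable, since the state extends to a model. Call the state *open* if both hold. Otherwise colour it by the property that holds. A coloured state passes its colour to every state reachable from it. For a trigger $e$ on $K$, let $K\cdot e$ be the result of applying $e$ if it is active, and $K$ otherwise.

*Claim. If $K_0$ is open and $e$ is a trigger on $K_0$, then $K\cdot e$ is open for some $K$ reachable from $K_0$.*

Suppose instead that all these states $K\cdot e$ are coloured. Both colours occur, as we see by taking for $K$ a state containing $w$, or a model without $w$. Along a suitable derivation from $K_0$, we therefore find consecutive states $K$ and $K\cdot f$ such that $K\cdot e$ and $K\cdot f\cdot e$ have different colours. Then $K\cdot e\cdot f$ and $K\cdot f\cdot e$ have different colours as well.

These two states are equal, unless both triggers are active on $K$ and one satisfies the demand of the other without producing the same atoms. This cannot happen in both directions, since two existential triggers that satisfy each other's demands have the same demand. So the two states have the form $K'$ and $K'+y$, with the demand for $y$ satisfied in $K'$. By (†) they have the same colour. This contradiction proves the claim.

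The database $I$ is open. Keep all triggers in a queue, and repeatedly use the claim to reach an open state in which the oldest trigger is inactive. The resulting derivation is fair. It is infinite, since a model is never open. This contradicts $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. ∎

## 7 Bounded Rule Sets

### 7.1 Chains of Exposed Nulls

Let $\rho(\kappa)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths $|\sigma|$ such that $v\sigma$ is in the cell of $v$. Here we range over all derivations from all databases, and over their redundant nulls $v$ of kind $\kappa$.

Fix a derivation $\mathcal D$ from a database. A *chain* is a sequence $w_1,\dots,w_m$ of redundant nulls on one branch, where $w_{k+1}$ is the first null below $w_k$ on that branch that is exposed to $w_k$. Let $w_k$ have parent $u_k$ and generating role $G_k$, and let it be created at step $t_k$. The chain is *flat* if all $G_k$ have the same level.

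**Lemma 12.** In every chain, $G_k\preceq G_{k+1}$. In a flat chain:

- (a) $G_{k+1}\equiv G_k^-$. Before step $t_{k+1}$ there is a walk from $u_{k+1}$ to $u_k$ with label in $\mathcal L(G_{k+1})$, made of atoms inside $w_k$ and the birth atom of $w_k$.
- (b) If $w_{k+2}$ is exposed to $w_k$, then $G_{k+2}$ is an equivalence role.

*Proof.* Unfold the closure that exposes $w_{k+1}$. This gives a walk with label in $\mathcal L(G_{k+1})$ from $u_{k+1}$ to a term outside $w_k$. Its inside atoms are present before step $t_{k+1}$, and it first leaves the inside by $G_k^-(w_k,u_k)$. Lemma 1 gives the first assertion and (a).

In (b), a base walk with label in $\mathcal L(G_{k+2})$ passes through both $G_{k+1}^-$ and $G_k^-$. By Lemma 1, $G_{k+2}$ is transitive and $G_{k+1}^-\equiv G_{k+2}\equiv G_k^-$. Since $G_k^-\equiv G_{k+1}$, it follows that $G_{k+2}\equiv G_{k+2}^-$. ∎

In a flat chain, either all $G_k$ are equivalence roles or none is. We treat the two cases in turn.

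**Lemma 13.** Let $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. There is a function $g$, computable from $R$, with the following property. Every flat chain without equivalence roles in which $\rho(\kappa(w_k))\le b$ for all $k$ has at most $g(b)+1$ members.

*Proof.* For $k<m$, write $w_{k+1}=w_k\sigma_k$, so that $|\sigma_k|\le b+1$. The *window* $\Omega_k$ consists of:

- the kind $\kappa(w_k)$ and the word $\sigma_k$;
- the atoms of $I_{t_{k+1}}$ over the cell of $w_k$ together with $w_{k+1}$, with terms written relative to $w_k$.

Let $g(b)$ be a computable bound on the number of windows. A state *realizes* $\Omega_k$ at $v'$ if it carries these atoms at $v'$, and $v'\sigma_k$ is fresh in it.

*Claim. Let $k+2\le m$, let $J$ realize $\Omega_k$ at $v'$, and put $w'=v'\sigma_k$. Some derivation leads from $J$ to a state that realizes $\Omega_{k+1}$ at $w'$.*

Write $v=w_k$ and $w=w_{k+1}$, and cut off $\mathcal D$ after step $t=t_{k+2}$. We use three admissible sets:

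- $X_0$ is the cell of $v$;
- $X$ consists of the nulls inside $v$ whose path from $v$ contains no null exposed to $v$, except possibly $w$;
- $Y$ is the cell of $w$ together with $w_{k+2}$, which is admissible for $w$.

By Lemmas 7(d) and 12(b), we have $X_0\cup Y\subseteq X$. Let $L_r$ be the atoms of $I_r$ over $X$. Then $J$ carries $L_{t_{k+1}}$, with some background $M'$. The proof of the claim has three steps.

*Step 1: replay.* Replay steps $t_{k+1}+1,\dots,t$ for $X$. This gives a state $J_1$ that carries $L_t$ and contains $\mathrm{cl}(M',L'_{t-1})$. In it, $w_{k+2}'$ is fresh.

*Step 2: complete the outside of $w'$ to a model.* Let $K$ be the set of atoms of $J_1$ outside $w'$. Consider a demand at a term of $K$ not in $M'$, and suppose it has a witness inside $w'$ in $J_1$. We show that it also has a witness in $K$.

The null $w'$ was fresh in $J$, and replaying adds atoms only over $M'$ and $X'$. So the term is the shift of some $x\in X_0$, and the demand is satisfied in $L_t'$. The corresponding demand at $x$ is thus satisfied in $I_t$. It is already satisfied in $I_{t-1}$, because step $t$ acts inside $w$. By Lemma 7(b) for $X_0$, it is satisfied over $X_0$ or covered by $L_{t-1}$. In either case the shifted demand has a witness in $K$.

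In particular, the demand that created $w'$ is satisfied in $K$. Take a derivation from $K$ to a finite model $M''$. It does not create $w'$, so $M''$ is a background for $w'$. By Lemma 2, it applies no existential trigger at a term of $M'$. By what we have just shown, none of its other triggers is made inactive by the remaining atoms of $J_1$. So it is also a derivation from $J_1$, and it ends in $J_2=J_1\cup M''$.

*Step 3: check the new window.* The nulls $w$ and $w'$ have the same kind by Lemma 5. The atoms of $J_2$ outside $w'$ are $M''$. Its atoms over $Y'$ are the shifts of those of $I_t$ over $Y$, and $w_{k+2}'$ is still fresh.

It remains to verify the last condition of Definition 5. This follows from Lemma 7(b), applied at $w'$ to the derivation from $J$ to $J_2$, once we know that $Y'$ is admissible for that derivation.

So consider a child of a member of $Y'$ that this derivation creates and that is not in $Y'$. It is the shift of a null exposed to $w$ in $\mathcal D$. By Lemma 7(c), the demand for that null was covered by the atoms over $Y$ at the time of its creation. Their shifts were present when the step was replayed. By Lemma 6, the child is exposed to $w'$. This proves the claim.

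Now suppose $m\ge g(b)+2$. Then $\Omega_i=\Omega_j$ for some $i<j<m$.

The null $w_i$ has a finite background $M$. To obtain one, take a finite state within $O_{w_i}$ that satisfies the demand for $w_i$, and extend it to a model. The state consisting of $M+w_i$ and the atoms of $\Omega_i$ realizes $\Omega_i$ at $w_i$. Starting from it, apply the claim for $k=i,\dots,j-1$, and repeat this cycle forever.

This gives an infinite derivation. After two applications of the claim, the background contains the whole state from which they started. Since each background is a model, every trigger eventually becomes inactive. The derivation is therefore fair, contradicting $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. ∎

Let $\eta$ be the number of heads times the number of sets of unary predicates.

**Lemma 14.** If a flat chain with equivalence roles has more than $\eta$ members, then there is an infinite derivation from some database.

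*Proof.* Choose $i<j$ such that $w_i$ and $w_j$ have the same head $(G,C)$, and their parents have the same set $S$ of unary predicates at the respective moments of creation. The language $\mathcal L(G)$ is closed under concatenation and inversion. By Lemma 12(a), there is a walk from $u_i$ to $u_j$ with label in $\mathcal L(G)$. It is present before step $t_j$, and uses only atoms inside $w_i$ and the birth atom of $w_i$.

Let $J,u',v'$ satisfy hypothesis (ii) of Lemma 3 for $v=w_i$. Initially we take the atoms of $I^*$ over the $c_T$, together with $G(c_S,v')$ and $C(v')$. Simulate $\mathcal D$ up to step $t_j$.

Prefix the shifted walk with $G(c_T,u')$. Role rules then derive $G(c_T,u_j')$ for every $T$, without adding unary atoms or atoms containing $w_j'$. Hypothesis (ii) now holds with $u_j',w_j'$ in place of $u',v'$. Repeat forever. ∎

### 7.2 The Depth Bound

**Theorem 15.** A number $d$ can be computed from $R$ with the following property. Suppose that either

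- $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ and $R$ has no generating equivalence role, or
- every derivation from every database is finite.

Then every null in every derivation from a database has depth less than $d$.

*Proof.* Either hypothesis gives $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$. We may assume $\lambda\ge1$, since otherwise there are no nulls. Put
$$F(b)=d_0+\lambda\,(b+1)\max(g(b)+1,\eta).$$

*Claim. If $\rho(\kappa(v))\le b$ for every restart $M+v$ offered by a database $I$, then every null creatable from $I$ has depth at most $F(b)$.*

Fix a derivation from $I$ and a branch of its nulls, of length greater than $d_0$. Call a null on the branch *optional* if it is avoidable from $I$, and also from every restart that $I$ offers at one of its proper ancestors. By Lemma 11, $I$ offers a restart at each optional null. So optional nulls are redundant, and their kinds satisfy $\rho\le b$.

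Let $w_1$ be the first null on the branch that is avoidable from $I$. By Lemma 10, its depth is at most $d_0+1$. An offered restart at a proper ancestor would make that ancestor avoidable, so there is none. Thus $w_1$ is optional.

Next, if $v$ is optional and a null $w$ on the branch is exposed to $v$, then $w$ is optional. From $I$, and from offered restarts above $v$, we can avoid $w$ by avoiding $v$. From offered restarts at $v$ or between $v$ and $w$, it is avoidable by Lemma 7(d) and Corollary 9(b).

We can therefore extend $w_1$ to a chain $w_1,\dots,w_m$ of optional nulls, stopping when no later null on the branch is exposed to $w_m$. Consecutive members are at distance at most $b+1$, and at most $b$ nulls follow $w_m$. So the branch has length at most $d_0+m(b+1)$.

By Lemma 12, the chain splits into at most $\lambda$ flat chains. By Lemmas 13 and 14 and our hypothesis, each has at most $\max(g(b)+1,\eta)$ members. This proves the claim.

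Define $b_0=0$ and $b_{r+1}=F(b_r)>b_r$. There are at most $N$ kinds, so for some $r\le N$ no value $\rho(\kappa)$ lies in the interval $(b_r,b_{r+1}]$. Call a database *deep* if a null of depth greater than $b_{r+1}$ is creatable from it.

By the claim, a deep database offers a restart $M+v$ with $\rho(\kappa(v))>b_r$. By the choice of $r$, we even have $\rho(\kappa(v))>b_{r+1}$. By Corollary 9(a), this restart, regarded as a database, is deep again.

A deep database would thus give an infinite derivation passing through restarts $M_1+v_1,\ M_2+v_2,\dots$. Each model $M_{i+1}$ contains $M_i+v_i$, so this derivation would be fair. Hence no database is deep, and we can take $d=b_{N+1}+1$. ∎

### 7.3 Membership Checking

**Theorem 16.** Let $R$ be a Horn-SRI rule set, and let $d$ be as in Theorem 15. The following conditions are equivalent and decidable:

1. No derivation from $I^*$ creates a null of depth $d$.
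2. In all derivations from all databases, every null has depth at most $d$.
3. $R$ is bounded.
4. Every derivation from every database, fair or not, is finite.

If $R$ has no generating equivalence role, they are also equivalent to:

5. $R\in\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$.

*Proof.* Theorem 4 gives $1\Rightarrow2$, and $2\Rightarrow3$ and $4\Rightarrow5$ are immediate. Over a fixed database there are only finitely many atoms of bounded depth, which gives $3\Rightarrow4$. Theorem 15 gives $4\Rightarrow1$, and it gives $5\Rightarrow1$ under the additional assumption.

To decide condition 1, explore all derivations from $I^*$ until a null of depth $d$ appears. Each step adds an atom from a fixed finite set, so this search is finite. ∎

**Corollary 17.** There is one computable function $\delta$ such that a Horn-SRI rule set without generating equivalence roles is in $\mathsf{CT}^{\mathsf{res}}_{\forall\forall}$ if and only if it is $\delta$-bounded under the restricted chase. For such a terminating rule set, every derivation has length at most quadratic in the size of the database.

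*Proof.* Let $\delta(k)$ be the largest $d$ for a rule set of size at most $k$. Up to renaming, there are finitely many such sets. For a fixed bounded rule set, the number of terms is linear in the size of the database, and all predicates are at most binary. ∎

## 8 Discussion

Theorem 16 answers both questions from the introduction for Horn-SRI rule sets without generating equivalence roles. Transitive generating roles such as $\mathrm{HasPart}$ are allowed, as are symmetric ones. Equivalence roles that occur in no existential rule are allowed too.

For these rule sets, an infinite derivation on some database implies an infinite fair derivation on some database. Gogacz et al. (2020) proved that fairness can be ignored for single-head rules, and showed that this fails for multi-head rules in general.

Example 2 shows that the additional assumption cannot be removed from $5\Rightarrow1$. For rule sets with a generating equivalence role, our test decides boundedness and is a sufficient condition for termination. We do not know whether fair termination is decidable for them.

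The result has further limits. It concerns rules as written in the four forms of Section 2.1, and normalization can change the behaviour of the restricted chase. It does not cover nominals, number restrictions or self restrictions, nor termination on one given database. Completeness is proved for the $\delta$-bounded hierarchy, and we make no such claim for the $k$-safe classes. Finally, $d$ is obtained by iterating a doubly exponential function, so the procedure is not practical as it stands.

## 9 Conclusion and Future Work

We proved that all-instance termination of the restricted chase is decidable for Horn-SRI rule sets without generating equivalence roles, and that boundedness is decidable for all Horn-SRI rule sets. Both are decided by one depth test on one critical database. The central step is a bivalence argument, which turns a null that can be either created or avoided into a point where the chase restarts from a model.

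Three questions remain. The first is the exact complexity, and in particular whether an elementary depth bound holds. The second is fair termination in the presence of generating equivalence roles. The third is whether Lemma 11, whose proof makes no use of regularity, can be extended to multi-head guarded rules of arbitrary arity.
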